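# A Short Proof of the Risk and Consistency Theorems for Linear Shrinkage in Normal Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ikeda and Kubokawa (2015) approximated the risk of a doubly weighted estimator of a large covariance matrix, and gave convergence rates for eight estimators of the parameters in its optimal weights. Their setting is normal data, a bounded number of observed factors, and growth conditions on certain traces. We give short proofs of both theorems in that setting. The risk follows exactly from one rotation of the sample. The rates follow without evaluating the variances of the six quadratic estimators: each has minimum variance among unbiased estimators, so it is at least as accurate as an inner product of two independent sample covariance matrices. Only second moments of a sample covariance matrix are used. Of the additional conditions in the original consistency theorem, only a bound on the trace of the fourth power of the error covariance matrix is needed.

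*Key words and phrases:* Complete sufficient statistic, covariance matrix, factor model, high dimension, linear shrinkage, normal distribution, sample splitting.

## 1 Introduction

A sample covariance matrix is unreliable when its dimension $p$ is comparable to the sample size $N$, and a common remedy is to pull it toward a structured matrix. Ledoit and Wolf (2003, 2004) used a one-factor target and a spherical target, and Fan, Fan and Lv (2008) studied factor-based estimators for growing $p$. Ikeda and Kubokawa (2015), hereafter IK, split the sample covariance matrix into a residual part and a factor part, and gave each part its own weight. A journal version appeared as Ikeda and Kubokawa (2016); all theorem numbers and comparisons below refer to the 2015 paper.

The model is as follows. The responses $y_i\in\mathbb R^p$ and factors $x_i\in\mathbb R^q$, $i=1,\dots,N$, satisfy

$$
\begin{pmatrix}y_i\\x_i\end{pmatrix}\sim\text{i.i.d. }\mathcal N_{p+q}(\mu,\Omega),\qquad
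\Omega=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}\text{ positive definite}.\tag{1.1}
$$

The matrix to be estimated is $\Sigma=\Sigma_{11}$. The errors in the regression of $y_i$ on $x_i$ have covariance matrix $\Psi=\Sigma_{11.2}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$.

The main result of IK comes in two theorems. Their Theorem 2.1 expresses the risk through eight scalar parameters, and their Theorem 3.1 shows how accurately these can be estimated. The first is proved with the Stein–Haff identity and Basu's theorem. The second takes most of the work. It uses fourth-order Wishart moments, the variance formulas of Srivastava (2005), and two term-by-term expansions handled by Stein's identity.

Our aim is to prove both theorems without these calculations. For Theorem 2.1 we keep the outline of IK, namely independence followed by second moments. Each step is made elementary, and the two shrinkage targets are treated together. For Theorem 3.1 the argument is different. Each quadratic parameter is an inner product of two matrices from $\{\Sigma,\Psi\}$, or of their diagonals. Independent normal samples with these covariance matrices can be formed from the data, although the errors are unobserved. The inner product of the two sample covariance matrices is unbiased, and its second moment factors by independence. The Lehmann–Scheffé theorem then transfers its variance bound to the estimator of IK.

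The ingredients are known. The rotation is the classical one of normal regression (Anderson (2003)), and the moment formula is due to Isserlis (1918). The geometric view of shrinkage comes from Ledoit and Wolf (2004); Thornton (2026) uses it for projection targets with one weight. The estimator of $\operatorname{tr}\Sigma^2$ goes back to Bai and Saranadasa (1996), and its minimum variance property under normality is well known. Products of independent sample covariance matrices are used as estimators by Aoshima and Yata (2011) and Li and Chen (2012).

Two works are close to our comparison step. Blanchard and Fermanian (2021) control a U-statistic for $\operatorname{tr}\Sigma^2$ by writing it as an average of sums of independent terms. Tamano (2026) constructs ratio pivots for polynomial functions of a normal covariance matrix and, for $\operatorname{tr}\Sigma$, compares the resulting estimator with the minimum variance unbiased one. Our contribution is to use a single split-sample comparison to prove all six quadratic rates of IK, including the two that mix $\Sigma$ and $\Psi$.

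Section 2 states the risk theorem, and Section 3 states the theorem on the estimated parameters. Section 4 concludes. The proofs are in the Appendix.

## 2 Weighted Estimators and Their Risk

### 2.1 Weighted estimators

Put $n=N-1$, $m=n-q\ge0$ and $r=m/n$. Let $V$ be the centered matrix of sums of squares and products of the observations, partitioned like $\Omega$. The sample covariance matrix and its residual and factor parts are

$$
S=n^{-1}V_{11}=S_1+S_2,\qquad S_1=n^{-1}(V_{11}-V_{12}V_{22}^{-1}V_{21}),\qquad S_2=n^{-1}V_{12}V_{22}^{-1}V_{21}.
$$

For symmetric $p\times p$ matrices, write $\langle A,B\rangle=p^{-1}\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. There are two targets:

(C1) Sphericity: $\Lambda A=p^{-1}(\operatorname{tr}A)I$.

(C2) Diagonality: $\Lambda A=\operatorname{diag}A$.

In both cases $\Lambda$ is an orthogonal projection. With $\Pi A=A-\Lambda A$, the estimator of IK is

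$$
\widehat\Sigma(\gamma,\beta)=\Lambda S+\gamma\,\Pi S_1+\beta\,\Pi S_2 .
$$

Set $S_0=\Sigma$, $R_0=E\|\Sigma-\Lambda S\|^2$ and $J_{ij}=E\langle\Pi S_i,\Pi S_j\rangle$. The ranges of $\Lambda$ and $\Pi$ are orthogonal, so the risk is

$$
E\|\widehat\Sigma(\gamma,\beta)-\Sigma\|^2
=\gamma^2J_{11}+2\gamma\beta J_{12}+\beta^2J_{22}-2\gamma J_{10}-2\beta J_{20}+R_0 .
$$

### 2.2 The risk under normality

The eight parameters are

$$
\begin{gathered}
a_1=p^{-1}\operatorname{tr}\Sigma,\qquad a_2=\|\Sigma\|^2,\qquad a_{20}=\|\operatorname{diag}\Sigma\|^2,\\
b_1=p^{-1}\operatorname{tr}\Psi,\qquad b_2=\|\Psi\|^2,\qquad b_{20}=\|\operatorname{diag}\Psi\|^2,\\
\phi_{11}=\langle\Sigma,\Psi\rangle,\qquad \phi_{110}=\langle\operatorname{diag}\Sigma,\operatorname{diag}\Psi\rangle .
\end{gathered}
$$

(Condition (A2) of IK misprints $a_{20}$ as a copy of $b_{20}$. The definition above is the one used in their estimator and proof.) The conditions of IK are:

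(A1) $n,p\to\infty$, $n\ge q$, and $q$ is bounded.

(A2) $a_1,a_{20},b_1,b_2,b_{20},\phi_{11},\phi_{110}$ are $O(1)$.

(A3) $a_2=O(p)$.

Put $c_a=\|\Pi\Sigma\|^2$, $c_b=\|\Pi\Psi\|^2$ and $c_\phi=\langle\Pi\Sigma,\Pi\Psi\rangle$. Since $\langle\Pi A,\Pi B\rangle=\langle A,B\rangle-\langle\Lambda A,\Lambda B\rangle$, their values are those in the table. Its last column defines a function $\lambda$.

| | $c_a$ | $c_b$ | $c_\phi$ | $\lambda(A)$ |
|---|---|---|---|---|
| (C1) | $a_2-a_1^2$ | $b_2-b_1^2$ | $\phi_{11}-a_1b_1$ | $2\Vert A\Vert^2/p$ |
| (C2) | $a_2-a_{20}$ | $b_2-b_{20}$ | $\phi_{11}-\phi_{110}$ | $2\Vert\operatorname{diag}A\Vert^2$ |

Finally, let $v(A)=\|A\|^2+p^{-1}(\operatorname{tr}A)^2-\lambda(A)$.

**Theorem 2.1.** *Assume* (1.1) *and* $n\ge q$. *In both cases* (C1) *and* (C2),

$$
\begin{aligned}
R_0&=c_a+\lambda(\Sigma)/n, & J_{10}&=rc_\phi,\\
J_{11}&=r^2c_b+r\,v(\Psi)/n, & J_{20}&=c_a-rc_\phi,\\
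J_{22}&=c_a-2rc_\phi+r^2c_b+\{v(\Sigma)-r\,v(\Psi)\}/n,\quad & J_{12}&=rc_\phi-r^2c_b .
\end{aligned}\tag{2.1}
$$

*If* (A1)–(A3) *also hold, then*

$$
\begin{aligned}
R_0&=c_a+O(n^{-1}),\\
J_{11}&=c_b+\frac pn b_1^2+O(n^{-1})+O(n^{-2}p),\\
J_{22}&=c_a-2c_\phi+c_b+\frac{a_2}{n}+\frac pn(a_1^2-b_1^2)+O(n^{-1})+O(n^{-2}p),\\
J_{12}&=c_\phi-c_b+O(n^{-1}),\\
J_{10}&=c_\phi+O(n^{-1}),\\
J_{20}&=c_a-c_\phi+O(n^{-1}).
\end{aligned}\tag{2.2}
$$

Substituting the two rows of the table in (2.2) gives Theorem 2.1 of IK, that is, their two values of $R_0$ and their displays (2.13) and (2.14).

In the sparse case $a_2=O(1)$, the term $a_2/n$ joins the remainder, and $\lambda(\Sigma)/n=O((np)^{-1})$ under (C1). This gives Theorem 2.2 of IK, stated there without proof, apart from one correction. Under (C2), the value of $R_0$ is exactly $a_2-a_{20}+2a_{20}/n$.

## 3 Estimation of the Parameters for Plug-In Weights

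Let $m\ge2$ and $\widehat\Psi=S_1/r$. For $l\ge2$, define

$$
f_l(G)=\frac{l^2}{(l-1)(l+2)}\Big\{\|G\|^2-\frac{(\operatorname{tr}G)^2}{lp}\Big\},\qquad
g_l(G)=\frac{l}{l+2}\|\operatorname{diag}G\|^2 .
$$

The estimators of IK are

$$
\begin{gathered}
\hat a_1=p^{-1}\operatorname{tr}S,\qquad \hat a_2=f_n(S),\qquad \hat a_{20}=g_n(S),\\
\hat b_1=p^{-1}\operatorname{tr}\widehat\Psi,\qquad \hat b_2=f_m(\widehat\Psi),\qquad \hat b_{20}=g_m(\widehat\Psi),
\end{gathered}
$$

and

$$
\begin{aligned}
\hat\phi_{11}&=\frac{n}{pm}\Big\{\operatorname{tr}(SS_1)-\frac{(m-2)\operatorname{tr}S_1^2+m(\operatorname{tr}S_1)^2}{(m-1)(m+2)}\Big\}
=\langle S_2,\widehat\Psi\rangle+r\hat b_2,\\
\hat\phi_{110}&=\frac nm\Big\{\langle\operatorname{diag}S,\operatorname{diag}S_1\rangle-\frac{2\|\operatorname{diag}S_1\|^2}{m+2}\Big\}
=\langle\operatorname{diag}S_2,\operatorname{diag}\widehat\Psi\rangle+r\hat b_{20}.
\end{aligned}\tag{3.1}
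$$

The right-hand forms follow from $S=S_1+S_2$ and $(m-1)(m+2)-(m-2)=m^2$. Write $a_4=p^{-1}\operatorname{tr}\Sigma^4$ and $b_4=p^{-1}\operatorname{tr}\Psi^4$.

**Theorem 3.1.** *Assume* (1.1) *and* $m\ge2$, *and put* $k=\lfloor m/2\rfloor$. *All eight estimators are unbiased, and*

$$
\operatorname{Var}\hat a_1=\frac{2a_2}{np},\qquad \operatorname{Var}\hat b_1=\frac{2b_2}{mp},\tag{3.2}
$$

$$
\operatorname{Var}\hat\theta\le\min\Big\{\frac{8\theta^2}{k},\ \frac{4\kappa}{kp}+\frac{4\theta^2}{k^2}\Big\}\qquad(\theta=a_2,\ b_2,\ \phi_{11}),\tag{3.3}
$$

$$
\operatorname{Var}\hat\theta\le\min\Big\{\frac{8\theta^2}{k},\ \frac{8\kappa}{kp}\Big\}\qquad(\theta=a_{20},\ b_{20},\ \phi_{110}).\tag{3.4}
$$

*Here* $\kappa=b_4$ *for* $\theta=b_2,b_{20}$, *and* $\kappa=a_4$ *otherwise. If* (A1)–(A3) *also hold and* $b_4=O(1)$, *then*

$$
\begin{aligned}
\hat a_1&=a_1+O_p(n^{-1/2}), & \hat a_2&=a_2+O_p(n^{-1/2}p),\\
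\hat b_1&=b_1+O_p((np)^{-1/2}),\quad & \hat b_2&=b_2+O_p((np)^{-1/2})+O_p(n^{-1}),\\
\hat a_{20}&=a_{20}+O_p(n^{-1/2}), & \hat b_{20}&=b_{20}+O_p((np)^{-1/2}),\\
\hat\phi_{11}&=\phi_{11}+O_p(n^{-1/2}), & \hat\phi_{110}&=\phi_{110}+O_p(n^{-1/2}).
\end{aligned}\tag{3.5}
$$

Unbiasedness and (3.5) are the conclusions of Theorem 3.1 of IK. The condition $b_4=O(1)$ is one part of their (A5). The rest of (A5) and all of their (A6) are unnecessary.

The same bounds cover the sparse case. Assume (A1), (A2) and $a_4=O(1)$, so that $a_2\le a_4^{1/2}$ and $b_4\le a_4$ are bounded. Then all eight errors are $O_p((np)^{-1/2})$, with an added $O_p(n^{-1})$ for $\hat a_2$, $\hat b_2$ and $\hat\phi_{11}$. Theorem 3.2 of IK states these rates without proof, but omits the added term for $\hat\phi_{11}$. Remark A.1 shows that the term is needed.

## 4 Concluding Remarks

Both theorems of IK follow from the second moments of a normal sample covariance matrix, one rotation, and the Lehmann–Scheffé theorem. The argument is non-asymptotic and does not distinguish $p<n$ from $p\ge n$. It also shows that, under (1.1), each of the six quadratic estimators has relative error $O_p(m^{-1/2})$ uniformly in $p$ and $\Omega$. Normality enters all three ingredients, and we make no claim for other distributions.

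## A Proofs

Apply to the $N$ observations an orthogonal matrix whose last row is $N^{-1/2}(1,\dots,1)$. This gives $V=\sum_{i=1}^nz_iz_i^T$, where the $z_i=(Y_i^T,X_i^T)^T$ are i.i.d. $\mathcal N_{p+q}(0,\Omega)$. We regard $z_1,\dots,z_n$ as the data. The matrices $S_1$ and $S_2$ are positive semidefinite with sum $S$, so all their moments are finite.

Write $G\sim\mathcal S(l,A)$ if $G=l^{-1}\sum_{i=1}^l\xi_i\xi_i^T$ with $\xi_i$ i.i.d. $\mathcal N_p(0,A)$. Thus $S\sim\mathcal S(n,\Sigma)$.

### A.1 Proof of Theorem 2.1

The coordinates of $u\sim\mathcal N_p(0,A)$ satisfy Isserlis' formula $E[u_iu_ju_su_t]=A_{ij}A_{st}+A_{is}A_{jt}+A_{it}A_{js}$. Hence $G\sim\mathcal S(l,A)$ has mean $A$ and

$$
\operatorname{Cov}(G_{ij},G_{st})=(A_{is}A_{jt}+A_{it}A_{js})/l .\tag{A.1}
$$

Summing over indices gives

$$
E\|G-A\|^2=\frac{\|A\|^2+p^{-1}(\operatorname{tr}A)^2}{l},\quad
\operatorname{Var}\Big(\frac{\operatorname{tr}G}{p}\Big)=\frac{2\|A\|^2}{lp},\quad
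E\|\operatorname{diag}(G-A)\|^2=\frac{2\|\operatorname{diag}A\|^2}{l}.\tag{A.2}
$$

The last two identities say that $E\|\Lambda(G-A)\|^2=\lambda(A)/l$. By Pythagoras' theorem, $E\|\Pi(G-A)\|^2=v(A)/l$.

**Lemma A.1.** *Take* $l\ge q$ *of the pairs* $(Y_i,X_i)$ *as the columns of* $Y$ *and* $X$. *Let* $(Q_1,Q_2)$ *be an* $l\times l$ *orthogonal matrix, computed from* $X$ *by Gram–Schmidt, such that the* $q$ *columns of* $Q_1$ *span the row space of* $X$. *Then* $YQ_2$ *is independent of* $YQ_1$, *and its* $l-q$ *columns are i.i.d.* $\mathcal N_p(0,\Psi)$.

We call these columns the *residual vectors*. They are functions of the data alone.

*Proof.* Almost surely $X$ has rank $q$. Write $Y=\Sigma_{12}\Sigma_{22}^{-1}X+Z$, where $Z$ is independent of $X$ and has i.i.d. $\mathcal N_p(0,\Psi)$ columns. Given $X$, the rotated matrix $(ZQ_1,ZQ_2)$ has the law of $Z$. So $X$, $ZQ_1$ and $ZQ_2$ are mutually independent. Since $XQ_2=0$, we have $YQ_2=ZQ_2$, while $YQ_1$ is a function of $(X,ZQ_1)$. □

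*Proof of Theorem 2.1.* Take $l=n$ in Lemma A.1. Since $Q_1Q_1^T=X^T(XX^T)^{-1}X$,

$$
nS_1=(YQ_2)(YQ_2)^T,\qquad nS_2=(YQ_1)(YQ_1)^T .
$$

Thus $S_1$ and $S_2$ are independent, and $S_1/r\sim\mathcal S(m,\Psi)$. (If $m=0$, then $r=0$ and $S_1=0$.) The means of $S_0,S_1,S_2$ are therefore

$$
M_0=\Sigma,\qquad M_1=r\Psi,\qquad M_2=\Sigma-r\Psi .
$$

Put $v_i=E\|\Pi(S_i-M_i)\|^2$. By independence,

$$
J_{ij}=\langle\Pi M_i,\Pi M_j\rangle\quad(i\ne j),\qquad J_{ii}=\|\Pi M_i\|^2+v_i .
$$

Here $v_1=r^2v(\Psi)/m=r\,v(\Psi)/n$. Variances of independent summands add, so $v_1+v_2=E\|\Pi(S-\Sigma)\|^2=v(\Sigma)/n$. Finally,

$$
R_0=\|\Pi\Sigma\|^2+E\|\Lambda(S-\Sigma)\|^2=c_a+\lambda(\Sigma)/n .
$$

This proves (2.1).

Under (A1)–(A3), $r=1+O(n^{-1})$, and $c_b$, $c_\phi$, $\lambda(\Sigma)$ and $\lambda(\Psi)$ are bounded. Also,

$$
v(\Sigma)=a_2+pa_1^2+O(1),\qquad r\,v(\Psi)=pb_1^2+O(1)+O(p/n).
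$$

Substitution in (2.1) gives (2.2). □

### A.2 Proof of Theorem 3.1

We use the following form of the Lehmann–Scheffé theorem; see Lehmann and Casella (1998, Sections 1.6 and 2.1).

> Suppose the data $z$ have density $c(\eta)\exp\{\eta^Tt(z)\}$, where the range of $\eta\in\mathbb R^d$ contains a nonempty open set. Then $t$ is complete and sufficient. A function of $t$ that is unbiased for a parameter at every $\eta$ has variance no larger than that of any other such unbiased estimator.

The density of $(z_1,\dots,z_n)$ is proportional to $\exp\{-\operatorname{tr}(\Omega^{-1}V)/2\}$, and $\Omega^{-1}$ ranges over an open set of symmetric matrices. So the theorem applies with $t=V$, whether or not $V$ is singular. The next lemma supplies the estimators to compare with.

**Lemma A.2.** *Let* $G\sim\mathcal S(k,A)$ *and* $H\sim\mathcal S(k,B)$ *be independent, and put* $\kappa=p^{-1}\max(\operatorname{tr}A^4,\operatorname{tr}B^4)$.

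(1) $\langle G,H\rangle$ *has mean* $\theta=\langle A,B\rangle$, *and its variance is at most the right side of* (3.3).

(2) $\langle\operatorname{diag}G,\operatorname{diag}H\rangle$ *has mean* $\theta=\langle\operatorname{diag}A,\operatorname{diag}B\rangle$, *and its variance is at most the right side of* (3.4).

*Proof.* The means follow from independence.

(1) By independence and (A.1),

$$
p^2E\langle G,H\rangle^2=\sum_{i,j,s,t}\Big(A_{ij}A_{st}+\frac{A_{is}A_{jt}+A_{it}A_{js}}k\Big)\Big(B_{ij}B_{st}+\frac{B_{is}B_{jt}+B_{it}B_{js}}k\Big).
$$

A product in which $A$ and $B$ pair the indices in the same way sums to $(\operatorname{tr}AB)^2=p^2\theta^2$. Every other product sums to $\tau=\operatorname{tr}(ABAB)$. Hence

$$
p^2\operatorname{Var}\langle G,H\rangle=\frac{4\tau}{k}+\frac{2(\tau+p^2\theta^2)}{k^2}.
$$

The eigenvalues of $AB$ are nonnegative, so $\tau\le p^2\theta^2$. The Cauchy–Schwarz inequality gives $\tau\le\operatorname{tr}(A^2B^2)\le p\kappa$. These two inequalities give both bounds in (3.3).

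(2) Keeping only the terms with $i=j$ and $s=t$ in the same sum, we get

$$
p^2\operatorname{Var}\langle\operatorname{diag}G,\operatorname{diag}H\rangle
=\frac2k\sum_{i,s}A_{is}^2B_{ii}B_{ss}+\frac2k\sum_{i,s}B_{is}^2A_{ii}A_{ss}+\frac4{k^2}\sum_{i,s}A_{is}^2B_{is}^2 .
$$

It suffices to bound each sum by $\min(p^2\theta^2,p\kappa)$. The third sum is at most the first, because $B_{is}^2\le B_{ii}B_{ss}$. The second is the first with $A$ and $B$ exchanged. The first is at most $p^2\theta^2$, because $A_{is}^2\le A_{ii}A_{ss}$. Using $2B_{ii}B_{ss}\le B_{ii}^2+B_{ss}^2$, then $B_{ii}^2\le(B^2)_{ii}$, and then Cauchy–Schwarz, we also have

$$
\sum_{i,s}A_{is}^2B_{ii}B_{ss}\le\sum_i(A^2)_{ii}B_{ii}^2\le\sum_i(A^2)_{ii}(B^2)_{ii}\le p\kappa .\qquad\square
$$

*Proof of Theorem 3.1.* We first check unbiasedness. For $G\sim\mathcal S(l,A)$, (A.2) gives

$$
E\Big[\|G\|^2-\frac{(\operatorname{tr}G)^2}{lp}\Big]=\Big(1+\frac1l-\frac2{l^2}\Big)\|A\|^2,\qquad
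E\|\operatorname{diag}G\|^2=\Big(1+\frac2l\Big)\|\operatorname{diag}A\|^2 .
$$

That is, $Ef_l(G)=\|A\|^2$ and $Eg_l(G)=\|\operatorname{diag}A\|^2$. Since $S\sim\mathcal S(n,\Sigma)$ and $\widehat\Psi\sim\mathcal S(m,\Psi)$, the $\hat a$'s and $\hat b$'s are unbiased, and (3.2) is the middle identity of (A.2). By (3.1) and the independence of $S_2$ and $\widehat\Psi$,

$$
E\hat\phi_{11}=\langle\Sigma-r\Psi,\Psi\rangle+rb_2=\phi_{11}.
$$

The same line with diagonals gives $E\hat\phi_{110}=\phi_{110}$.

Every estimator is thus a function of $V$ that is unbiased for all $\Omega$. By the Lehmann–Scheffé theorem, it suffices to find *some* unbiased estimators that satisfy (3.3) and (3.4). Since $2k+q\le n$, we can form two independent samples of size $k$, from $\mathcal N_p(0,A)$ and $\mathcal N_p(0,B)$, as follows.

| Parameters | $(A,B)$ | The two samples |
|---|---|---|
| $a_2,\ a_{20}$ | $(\Sigma,\Sigma)$ | $Y_1,\dots,Y_k$ and $Y_{k+1},\dots,Y_{2k}$ |
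| $b_2,\ b_{20}$ | $(\Psi,\Psi)$ | the first $k$ and the next $k$ residual vectors of $z_1,\dots,z_n$ |
| $\phi_{11},\ \phi_{110}$ | $(\Sigma,\Psi)$ | $Y_1,\dots,Y_k$ and the $k$ residual vectors of $z_{k+1},\dots,z_{2k+q}$ |

None of these constructions involves $\Omega$, so Lemma A.2 provides the required unbiased estimators. In the last row $\kappa=a_4$. Indeed, $\Sigma-\Psi$ is positive semidefinite, so the ordered eigenvalues of $\Sigma$ dominate those of $\Psi$. This proves (3.3) and (3.4).

Under (A1), $k/n\to1/2$. The rates (3.5) now follow from Chebyshev's inequality. Use (3.2) for $\hat a_1$ and $\hat b_1$. Use the second bounds in (3.3) and (3.4) for $\hat b_2$ and $\hat b_{20}$. Use the bound $8\theta^2/k$ for the other four. □

**Remark A.1.** This example concerns only the sparse case and is not used in the proofs above. Let $\Omega=I$ and fix $q$, so that $\phi_{11}=1$. By (3.1),

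$$
n(\hat\phi_{11}-1)=\frac{n^2\langle S_2,S_1\rangle-qm}{m}+m(\hat b_2-1).
$$

The columns of $Y(Q_1,Q_2)$ are i.i.d. $\mathcal N_p(0,I)$. Let $K$ be their $n\times n$ Gram matrix. For fixed $n$ and $p\to\infty$, the matrix $p^{-1/2}(K-pI)$ converges in law to a symmetric normal matrix. Its entries on and above the diagonal are independent, with variance 2 on the diagonal and 1 off it.

Now $pn^2\langle S_2,S_1\rangle$ is the sum of squares of the upper right $q\times m$ block of $K$. With $d=(m-1)(m+2)/2$, the quantity $2dp\,\hat b_2$ is the sum of squares of the traceless part of the lower right $m\times m$ block. Hence $n(\hat\phi_{11}-1)$ converges in law to

$$
(\chi^2_{qm}-qm)/m+m(\chi^2_d/d-1),
$$

which tends in law to $\mathcal N(0,4)$ as $n\to\infty$. If $p$ grows fast enough with $n$, then $p/n\to\infty$ and $n(\hat\phi_{11}-1)$ converges in law to $\mathcal N(0,4)$. Along such a sequence the error is not $O_p((np)^{-1/2})$.

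## References

[1] Anderson, T.W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

[2] Aoshima, M., and Yata, K. (2011). Two-stage procedures for high-dimensional data. *Sequential Analysis*, **30**, 356-399.

[3] Bai, Z., and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, **6**, 311-329.

[4] Blanchard, G., and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

[5] Fan, J., Fan, Y., and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. *J. Econometrics*, **147**, 186-197.

[6] Ikeda, Y., and Kubokawa, T. (2015). Linear shrinkage estimation of large covariance matrices with use of factor models. Discussion Paper CIRJE-F-958, University of Tokyo.

[7] Ikeda, Y., and Kubokawa, T. (2016). Linear shrinkage estimation of large covariance matrices using factor models. *J. Multivariate Analysis*, **152**, 61-81.

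[8] Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, **12**, 134-139.

[9] Ledoit, O., and Wolf, M. (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *J. Empirical Finance*, **10**, 603-621.

[10] Ledoit, O., and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Analysis*, **88**, 365-411.

[11] Lehmann, E.L., and Casella, G. (1998). *Theory of Point Estimation*, 2nd ed. Springer.

[12] Li, J., and Chen, S.X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.*, **40**, 908-940.

[13] Srivastava, M.S. (2005). Some tests concerning the covariance matrix in high dimensional data. *J. Japan Statist. Soc.*, **35**, 251-272.

[14] Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.

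[15] Thornton, M.A. (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.
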